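# Optimal order of iterative methods for nonlinear equations in Banach space under a Hölder condition on the first derivative

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast an iterative method can approach a simple zero of an operator $F$ whose derivative is Hölder continuous with exponent $q\in(0,1]$. The method evaluates $F$ and $F'$ at points of its choice. It may keep all past information and make random choices, provided that its rules are measurable. For every periodic pattern of evaluations (containing both kinds if the dimension is infinite), a scalar recursion gives the maximal R-order. A method that does not know $q$ attains this order. No method exceeds it on almost every member of one fixed random family of equations. In $\mathbb R^d$, the optimal order per function value without derivatives is the positive root of $\lambda^{d+1}=\lambda^d+q$, and no general position hypothesis is needed to reach it. For $q=1$ and every dimension from two to infinity, the optimal efficiency index is $(2+\sqrt2)^{1/3}$ when $F$ and $F'$ each count as one evaluation. The fifth and sixth order methods considered by Argyros and George have exact worst-case orders $(1+q)^2$ and $(1+q)(1+2q)$.

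**Keywords** Newton-type method · Secant method · Local convergence · Optimal order · Hölder condition · Randomized lower bound

**Mathematics Subject Classification** 65J15 · 65H10 · 65Y20 · 49M15

## 1 Introduction

Let $\mathcal B_1,\mathcal B_2$ be real Banach spaces, let $\Omega\subseteq\mathcal B_1$ be open, and let $F:\Omega\to\mathcal B_2$ be continuously Fréchet differentiable. We seek a solution $\alpha^*$ of

$$F(x)=0\tag{1.1}$$

which is simple, that is, $F'(\alpha^*)$ has a bounded inverse. Cordero et al. [5] showed that, for smooth systems, the scheme

$$\beta_n=\alpha_n-F'(\alpha_n)^{-1}F(\alpha_n),\quad \gamma_n=\varphi(\alpha_n,\beta_n),\quad \alpha_{n+1}=\gamma_n-F'(\beta_n)^{-1}F(\gamma_n)\tag{1.2}$$

turns a method $\varphi$ of order $p$ into one of order $p+2$. Argyros and George [1] proved local convergence of (1.2) in Banach space from hypotheses on $F'$ alone. For moduli of power type, with $0<q\le1$, their hypotheses are

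$$\|F'(\alpha^*)^{-1}(F'(x)-F'(\alpha^*))\|\le L_0\|x-\alpha^*\|^q,\tag{1.3}$$

$$\|F'(\alpha^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^q.\tag{1.4}$$

They obtain a radius of convergence and error bounds, and leave the order to be estimated numerically. Two questions remain. Which order survives under these conditions? And what is the best order that any method can have?

It is natural to guess that, in high dimension, nothing beats Newton's method with a frozen derivative [15]. That method has order $1+mq$ with one derivative and $m$ function values. The guess is false.

**Example 1.1** Let $q=1$ and $y_{-1}=x_0$, and define

$$\begin{aligned}y_n&=x_n-F'(y_{n-1})^{-1}F(x_n),\\ z_n&=x_n-F'(y_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n).\end{aligned}\tag{1.5}$$

Each step needs one derivative and two function values. Suppose that the errors of $x_n$ and $y_{n-1}$ are $O(t^a)$ and $O(t^b)$, with $b\le a$. Then those of $y_n,z_n,x_{n+1}$ are $O(t^{a+b})$, $O(t^{2a})$ and $O(t^{3a+b})$. This leads to the order $2+\sqrt2>3$.

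We answer both questions. To each sequence of evaluations we attach numbers $E_i$ by the recursion (2.1). Under mild restrictions on that sequence, Theorems 2.1 and 2.2 show that $E_i$ is, up to a constant factor, the largest number of correct digits that can be guaranteed after $i$ evaluations. The method needs only (1.3), while the lower bound holds even under (1.4). One consequence is that, for $q=1$ and dimension at least two, no method converges faster per evaluation than (1.5).

Earlier order barriers mostly concern smooth problems. Brent, Winograd and Wolfe [2] treated scalar methods with memory, and Woźniakowski [20] introduced the order of information for operator equations. The Kung–Traub conjecture [10] on scalar methods without memory was proved by Colbrook [4]. Castro Marín [3] proved its counterpart for deterministic methods without memory for systems. These two results do not cover memory, and their bounds do not reflect the loss of order under (1.4). Minimax rates under Hölder conditions are studied in [12] for monotone concave scalar functions. Jang and Ryu [7] give lower bounds for contractions in a dimension that grows with the number of evaluations.

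For $q=1$, the root of $\lambda^{d+1}=\lambda^d+q$ is the classical order of Wolfe's secant method when its nodes stay in general position [13, 16, 19]. For the role of that hypothesis and for safeguards, see [6, 8]. Here the order is attained without it and is shown to be optimal.

We borrow three ideas. Evaluating the derivative at a point predicted with the previous derivative goes back to King [9] and Werner [18]. Determinant potentials are used in regression [11] and in quasi-Newton theory [14]. Averaging over a family of problems is the standard route to bounds for randomized methods [17].

Section 2 contains the two theorems and their proofs. Section 3 works out special cases, including method (1.2).

## 2 Local convergence analysis

Since $F'(\alpha^*)$ is an isomorphism, we take $\mathcal B_1=\mathcal B_2=\mathcal B$. Let $\mathcal C_q$ be the class of operators with a simple zero near which (1.4) holds for some $L$.

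A *method* receives a starting point $\alpha_0$ and a random seed independent of $F$. It then makes evaluations one after another. Each time it chooses a point $x$ and a letter, $\mathsf F$ or $\mathsf J$, and receives $F(x)$ or the whole operator $F'(x)$, respectively. After $i$ evaluations it returns an approximation $\xi_i$. All choices may depend measurably on the seed and on all earlier answers. The chosen letters form a *word*.

Fix $d\in\{1,2,\dots,\infty\}$ and a word. Start with $b=1$ and $a_l=1$ for $-\infty\le l\le0$. After $i$ letters, $k$ of which are $\mathsf F$, define

$$E_i=a_k+q\min\{a_k,\ \max\{b,\ a_{k-d}\}\}.\tag{2.1}$$

If the next letter is $\mathsf F$, put $a_{k+1}=E_i$. If it is $\mathsf J$, replace $b$ by $E_i$. Thus $a_k$ measures the accuracy of the $k$th function node, and $b$ that of the latest derivative node.

The following facts are immediate by induction.

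- **(P1)** The sequences $(E_i)$ and $(a_k)$ are nondecreasing. Moreover $\max\{a_k,b\}\le E_i\le(1+q)a_k$ and $E_i\le2^{i+1}$.
- **(P2)** If $d<\infty$, then $a_{k+1}\ge a_k+qa_{k-d}$. Hence $a_k\ge\lambda_d^k$, where $\lambda_d>1$ solves $\lambda^{d+1}=\lambda^d+q$.
- **(P3)** If at most $m$ letters $\mathsf F$ occur consecutively, then $E_i$ is the same for all $d\ge m$, because $a_{k-d}\le b$.
- **(P4)** The recursion is monotone and positively homogeneous in $(a_l)$ and $b$. Hence prefixing a fixed finite word multiplies the subsequent $E_i$ by factors between $1$ and a constant.

Call a word *admissible* if the number of consecutive letters $\mathsf J$ is bounded and, when $d=\infty$, so is the number of consecutive letters $\mathsf F$. By (P2) and (P3), an admissible word satisfies

$$E_i\ge c\,\theta^i\quad\text{for some }c>0,\ \theta>1.\tag{2.2}$$

We now describe a method that follows a prescribed word. It works in *phases*. A phase starts from a point $x_0$ where $F$ is known and a point $y$ where $F'$ is known, with $H_0=F'(y)^{-1}$. In the first phase $x_0=y=\alpha_0$; these two initial evaluations are not counted in $i$. Within a phase,

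$$x_{j+1}=x_j-H_jF(x_j).\tag{2.3}$$

When $F(x_j)$ is the latest function value, the current approximation is $x_{j+1}$, and the next evaluation is made there. A letter $\mathsf F$ continues the phase. A letter $\mathsf J$ starts a new phase with $x_0:=x_j$ and $y:=x_{j+1}$. If a function value is zero, the method stays at that point.

It remains to specify $H_j$ for $j\ge1$. If $d=\infty$, take $H_j=H_0$. If $d<\infty$ and $\mathcal B=\mathbb R^d$, use the Euclidean norm and the notation

$$\rho_l=\|F(x_l)\|,\quad s_l=x_{l+1}-x_l,\quad u_l=F(x_{l+1})-F(x_l),$$

$$\sigma=\|y-x_1\|+\rho_1,\qquad \omega_\tau(t)=t^\tau\log(1/t).$$

Find the largest $\tau\in[0,1]$ for which some matrix $H$ satisfies

$$\|H-H_0\|\le\omega_\tau(\sigma),\qquad \|Hu_l-s_l\|\le\rho_l\,\omega_\tau(\rho_l)\quad(0\le l<j).\tag{2.4}$$

Let $H_j$ be the solution closest to $H_0$ in the Frobenius norm. The method uses neither $q$ nor $L_0$.

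**Theorem 2.1** *Let $d=\infty$ and $\mathcal B$ be arbitrary, or let $d<\infty$ and $\mathcal B=\mathbb R^d$. Fix an admissible word and $\varepsilon\in(0,1/2)$. Suppose that $\alpha^*$ is a simple zero of $F$ and that (1.3) holds near $\alpha^*$. Then, for every $\alpha_0$ sufficiently close to $\alpha^*$, method (2.3) is well defined and*

$$\|\xi_i-\alpha^*\|\le\|\alpha_0-\alpha^*\|^{(1-\varepsilon)E_i}\qquad(i\ge0).\tag{2.5}$$

*If $d<\infty$, the initial derivative $F'(\alpha_0)$ may be replaced by the forward difference matrix with step $\|F(\alpha_0)\|$.*

**Proof** Put $H_*=F'(\alpha^*)^{-1}$ and $\omega=\omega_q$, which is increasing near $0$. Constants $C$ may depend on $F,q,d$ and the word. By (1.3) and the Banach lemma, near $\alpha^*$ the quantities $\|F(x)\|$ and $\|x-\alpha^*\|$ are comparable, and

$$\|x-\alpha^*-H_*F(x)\|\le C\|x-\alpha^*\|^{1+q},\qquad\|F'(x)^{-1}-H_*\|\le C\|x-\alpha^*\|^q.\tag{2.6}$$

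The second estimate also holds for the inverse of the difference matrix. This is the only property of $H_0$ that we use. From (2.6), every bounded operator $H$ satisfies

$$\|x-HF(x)-\alpha^*\|\le C\|x-\alpha^*\|\big(\|x-\alpha^*\|^q+\|H-H_*\|\big).\tag{2.7}$$

*Step 1: contraction.* Consider a phase in which $x_0$ and $y$ lie near $\alpha^*$ and have small residuals. We use the notation $\rho_l,s_l,u_l,\sigma$ for every $d$. By (2.7), $\rho_1\le\rho_0/2$. We also have

$$C^{-1}\|y-\alpha^*\|\le\sigma\le C(\|y-\alpha^*\|+\rho_1).\tag{2.8}$$

Put $\nu=\omega(\sigma)$, $\nu_l=\omega(\rho_l)$ and $D_j=H_j-H_*$. For small arguments the logarithm in $\omega$ exceeds the constants above, so $\|D_0\|\le\nu$.

Suppose that $\rho_{l+1}\le\rho_l/2$ for $l<j$. By (2.6),

$$\|H_*u_l-s_l\|\le C\rho_l^{1+q}\le\rho_l\nu_l.\tag{2.9}$$

If $d<\infty$, it follows that $H_*$ satisfies (2.4) with $\tau=q$. By compactness the largest $\tau$ exists, and it is at least $q$. Since $\omega_\tau\le\omega$ on $(0,1)$ for $\tau\ge q$, and $\|u_l\|\ge\rho_l/2$, we obtain

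$$\|D_j\|\le2\nu,\qquad\|D_j\hat u_l\|\le4\nu_l\quad(l<j),\qquad\text{where }\hat u_l=u_l/\|u_l\|.\tag{2.10}$$

The first inequality also holds for $d=\infty$. By (2.7) it gives $\rho_{j+1}\le\rho_j/2$. Thus residuals decrease within a phase, and the next phase again starts from points with small residuals. The method is well defined.

*Step 2: a product estimate.* We claim that, for $m\ge1$,

$$\rho_m\le(Cm)^{2m}\rho_0\prod_{0\le l<m-d}\nu_l\prod_{\max\{m-d,0\}\le l<m}\max\{\nu,\nu_l\}.\tag{2.11}$$

For $d=\infty$ the first product is empty, and the claim follows from (2.7).

Let $d<\infty$. By (2.3),

$$H_jF(x_{j+1})=D_ju_j+(H_*u_j-s_j).$$

The inverse of $H_j$ is uniformly bounded, so (2.9) gives

$$\rho_{j+1}/\rho_j\le C(\|D_j\hat u_j\|+\nu_j).$$

Define

$$G_j=\nu^{-2}I+\sum_{l<j}\nu_l^{-2}\hat u_l\hat u_l^T.$$

By (2.10), $\operatorname{tr}(D_jG_jD_j^T)\le4d+16j$. Therefore

$$\|D_j\hat u_j\|^2\le(4d+16j)\,\hat u_j^TG_j^{-1}\hat u_j.$$

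On the other hand, $\det G_{j+1}=(1+\nu_j^{-2}\hat u_j^TG_j^{-1}\hat u_j)\det G_j$. Hence

$$\frac{\rho_{j+1}}{\rho_j}\le C\sqrt{j+1}\;\nu_j\left(\frac{\det G_{j+1}}{\det G_j}\right)^{1/2}.\tag{2.12}$$

For $1\le s\le\min\{d,m\}$, the matrix $G_m-G_{m-s+1}$ has rank at most $s-1$. The $s$th largest eigenvalue of $G_m$ is therefore at most

$$\|G_{m-s+1}\|\le(m+1)\max\{\nu^{-2},\nu_{m-s}^{-2}\}.$$

If $m<d$, the remaining eigenvalues equal $\nu^{-2}$. Multiplying (2.12) over $j<m$ and using these eigenvalue bounds proves (2.11).

*Step 3: exponents.* Suppose that $\xi_i$ is the point $x_m$ of a phase whose point $x_0$ is the $k$th function node. Then $m\le i+1$. In this phase $b\ge a_k$, and $a_{k+l}\ge b$ for $l\ge1$. Summing (2.1) along the phase gives

$$E_i=a_k+q\sum_{0\le l<m-d}a_{k+l}+q\sum_{\max\{m-d,0\}\le l<m}\min\{b,a_{k+l}\}.\tag{2.13}$$

Indeed, both sides equal $(1+q)a_k+q\min\{m-1,d\}\,b+q\sum_{1\le l<m-d}a_{k+l}$.

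Let $\Lambda=\log(1/\|\alpha_0-\alpha^*\|)$, which we may take large. Say that $x$ has *level* $s$ if $\|x-\alpha^*\|$ and $\|F(x)\|$ are at most $e^{-s}$. Define

$$g_0=1-\frac{C_1}\Lambda,\qquad g_{i+1}=g_i-\frac{C_1(i+1)^2\log\Lambda}{\Lambda E_i},$$

where $C_1$ is a large constant independent of $\Lambda$. By (2.2), all $g_i$ are at least $1-\varepsilon$ once $\Lambda$ is large. The point $\alpha_0$ has level $g_0\Lambda$. We show by induction that $\xi_i$ has level $g_{i+1}\Lambda E_i$.

By the induction hypothesis, $x_l$ has level $g_i\Lambda a_{k+l}$ for $l<m$, and $y$ has level $g_i\Lambda b$. By (2.8), $\sigma\le Ce^{-g_i\Lambda a_k}$ always, and $\sigma\le Ce^{-g_i\Lambda b}$ if $m\ge2$. Consequently, for $l<m$,

$$\nu_l\le\Lambda E_i\,e^{-qg_i\Lambda a_{k+l}},\qquad\max\{\nu,\nu_l\}\le C\Lambda E_i\,e^{-qg_i\Lambda\min\{b,a_{k+l}\}}.$$

Now (2.11) and (2.13) give

$$\rho_m\le(Cm^2\Lambda E_i)^m e^{-g_i\Lambda E_i}.$$

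By (P1), the logarithm of the first factor is at most $C(i+1)^2\log\Lambda$. This completes the induction and proves (2.5). ∎

The next theorem shows that (2.5) cannot be improved by more than a constant factor in the exponent. The hard equations do not depend on the method.

**Theorem 2.2** *Let $0<q\le1$ and $0<\eta\le1/2$, and let $d\le\dim\mathcal B$ be a positive integer. There is a random operator $F:\mathcal B\to\mathcal B$ with the following properties.*

*(i) Every realization has exactly one zero $\alpha^*$, and for all $x,y$,*

$$\|\alpha^*\|\le\eta,\qquad\|F'(x)-I\|\le\eta,\qquad\|F'(x)-F'(y)\|\le\eta\|x-y\|^q.$$

*If $q=1$, then $F$ is twice continuously differentiable.*

*(ii) For every method and every fixed starting point, with probability one there is a $C<\infty$ such that*

$$\|\xi_i-\alpha^*\|\ge\exp\big(-C(i+1)^2E_i\big)\qquad(i\ge0).\tag{2.14}$$

*Here $E_i$ is computed with this $d$ from the word that the method actually produces. If the number of consecutive letters $\mathsf J$ in that word is bounded, the factor $(i+1)^2$ can be omitted.*

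We first construct $F$. Let $|\cdot|$ denote the Euclidean or Frobenius norm. Fix a smooth function $\chi$ on $\mathbb R^d$ with $\chi(x)=1$ for $|x|\le1$ and $\chi(x)=0$ for $|x|\ge2$. For $j\ge1$ put $r_j=2^{-j}$. Every point lies within $r_j/2$ of the grid $\Gamma_j=d^{-1/2}r_j\mathbb Z^d$. For $c\in\Gamma_j$ define

$$\psi_{j,c}(x)=\chi\Big(\frac{x-c}{r_j}\Big)\Big(1,\frac{x-c}{r_j}\Big)\in\mathbb R^{d+1}.$$

Let the matrices $M_{j,c}$ be independent and uniformly distributed in the Frobenius unit ball of $\mathbb R^{d\times(d+1)}$. Set

$$\Psi=\sum_{j\ge1}\Psi_j,\qquad\Psi_j=\kappa_j\sum_{c\in\Gamma_j}M_{j,c}\psi_{j,c},\qquad\kappa_j=\eta_0\,j^{-2}r_j^{1+q}.$$

The supports on each grid have bounded overlap. Hence the derivative of $\Psi_j$ of order $s=0,1,2$ is bounded by $C\eta_0j^{-2}r_j^{1+q-s}$. It follows that $\Psi_j'$ has $q$-Hölder constant at most $C\eta_0j^{-2}$, and that $\Psi\in C^2$ if $q=1$. We take $\eta_0\le1/4$ so small that always

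$$\sum_j\sup\|\Psi_j'\|\le\tfrac14,\qquad\sup|\Psi_j|\le r_j/8.$$

Choose bounded linear maps $\iota:\mathbb R^d\to\mathcal B$ and $P:\mathcal B\to\mathbb R^d$ with $P\iota=I$, and define

$$F(x)=x-\iota\Psi(Px).$$

Its only zero is $\iota z$, where $z$ is the fixed point of $\Psi$. Statement (i) holds if $\eta_0$ is small enough.

An evaluation at $x$ reveals exactly $\Psi(Px)$ or $\Psi'(Px)$, and $|Px-z|\le\|P\|\,\|x-\alpha^*\|$. We may therefore replace all chosen points by their images under $P$ and work in $\mathbb R^d$. Measurability is needed only for these images and for the letters.

Let $z^{(j)}$ be the fixed point of $\Psi-\Psi_j$, and let $c_j$ be a nearest point of $\Gamma_j$ to $z^{(j)}$, selected by a fixed rule. Since $|z-z^{(j)}|\le\frac43\sup|\Psi_j|\le r_j/4$, we have

$$|z-c_j|\le\tfrac34r_j.\tag{2.15}$$

Note that $c_j$ does not depend on the matrices of index $j$.

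Given a unit vector $\ell\in\mathbb R^{d+1}$, put $f=\ell^T\psi_{j,c_j}$. Call $\ell$ *invisible* after $i$ evaluations if $f$ vanishes at all function nodes used so far and $\nabla f$ vanishes at all derivative nodes used so far.

**Lemma 2.3** *Fix $i\ge0$ and $j\ge1$. Let an affine hyperplane $\Pi\subset\mathbb R^d$ and a unit vector $\ell$ be measurable functions of the seed, the first $i$ answers and $c_j$. Then, for every $\delta>0$,*

$$\Pr\big\{\ell\text{ is invisible and }\operatorname{dist}(z,\Pi)<\delta\kappa_j|f(z)|\big\}\le C_d\,\delta.$$

**Proof** Condition on the seed and on all matrices of index different from $j$. This fixes $c_j$. Condition further on all matrices of index $j$ except $M=M_{j,c_j}$. Then $M$ is still uniform in the unit ball of a Euclidean space of dimension $N=d(d+1)$.

Each evaluation reveals one or more products $Mv$, where $v$ is $\psi_{j,c_j}$ or one of its partial derivatives at the node. The vectors $v$ depend only on the earlier answers. Invisibility means that $\ell$ is orthogonal to all of them.

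We use the following fact. Suppose that $U_1,\dots,U_N$ are orthonormal, and that each $U_s$ is a measurable function of $\langle M,U_1\rangle,\dots,\langle M,U_{s-1}\rangle$. Then the vector of all $N$ coordinates is uniform in the unit ball of $\mathbb R^N$. Indeed, by induction and rotation invariance, given the first $s$ coordinates, the projection of $M$ onto the orthogonal complement of $U_1,\dots,U_s$ is uniform in the corresponding ball.

Apply Gram–Schmidt to the revealed linear functionals in their order of appearance, skipping dependent ones. Let $n$ be a unit normal of $\Pi$. If $\ell$ is invisible, the unit matrix $n\ell^T$ is orthogonal to all these functionals, and we complete the basis so that $U_N=n\ell^T$. Otherwise we complete it by any fixed rule.

On the event that $\ell$ is invisible, write $M=M^\circ+t\,n\ell^T$ with $M^\circ\perp n\ell^T$. The first $N-1$ coordinates determine $M^\circ$, the answers, $\Pi$ and $\ell$. Given these coordinates, $t$ is uniform on $[-h,h]$, where

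$$h^2=1-|M^\circ|^2\ge1-|M|^2.$$

Regard $z$ as a function of $t$. Implicit differentiation gives

$$\dot z=\kappa_jf(z)\,(I-\Psi'(z))^{-1}n,\qquad\|(I-\Psi'(z))^{-1}-I\|\le\tfrac13.$$

By (2.15), $f$ is affine near $z$ and $|\nabla f(z)|\le1/r_j$. Hence

$$\Big|\frac{d}{dt}f(z)\Big|\le\frac{4\kappa_j}{3r_j}|f(z)|\le\frac13|f(z)|.$$

So either $f(z)$ vanishes for all $t$, and the event in question is empty, or it keeps its sign and varies by a factor at most $e^{2/3}<2$.

In the latter case $\langle n,z\rangle$ is monotone in $t$, with speed at least $\frac23\kappa_j\min_t|f(z)|$. The values of $t$ for which $\operatorname{dist}(z,\Pi)<\delta\kappa_j|f(z)|$ therefore form a set of length at most $6\delta$. Its conditional probability is at most $3\delta/h$. Finally, $(1-|M|^2)^{-1/2}$ has finite expectation. ∎

**Proof of Theorem 2.2** It remains to prove (ii). After $i$ evaluations we consider two hyperplanes, chosen by a fixed measurable rule. The first passes through $\xi_i$. The second passes through the next node. If that node is a function node $x_{k+1}$, we require this hyperplane to contain the last $d$ function nodes, including $x_{k+1}$ (all of them if there are fewer). We then call it $\Pi_{k+1}$.

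For each $j$ we also consider two unit vectors. The first is $\ell^{(1)}=(1,0)$. The second is defined when $k\ge1$ function values are known. It is the normalization $\ell^{(2)}$ of

$$\big(\langle n_k,c_j-x_k\rangle/r_j,\ n_k\big),$$

where $n_k$ is a unit normal of $\Pi_k$. The function $f$ belonging to $\ell^{(2)}$ vanishes on $\Pi_k$.

Apply Lemma 2.3 with $\delta=\delta_0(i+1)^{-2}j^{-2}$, sum over $i$, $j$ and the four combinations, and let $\delta_0\to0$. Almost surely there is a $c>0$ such that, for all $i,j$ and both hyperplanes $\Pi$,

$$\operatorname{dist}(z,\Pi)\ge c\,(i+1)^{-2}j^{-4}r_j^{1+q}|f(z)|\tag{2.16}$$

whenever the vector $\ell^{(1)}$ or $\ell^{(2)}$ defining $f$ is invisible. We fix such an outcome. From now on constants may depend on it.

Put $A_l=1$ for $l\le0$, and

$$A_l=\max\{A_{l-1},-\log\operatorname{dist}(z,\Pi_l)\}\qquad(l\ge1).$$

Let $B$ be the maximum of $1$ and the numbers $-\log|y-z|$, over the derivative nodes $y$ used so far. The estimate below shows inductively that these numbers are finite. After $i$ evaluations, $k$ of which are function values, set

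$$S=\max\{B,A_{k-d}\},\qquad T_i=A_k+q\min\{A_k,S\}.$$

We claim that both hyperplanes satisfy

$$-\log\operatorname{dist}(z,\Pi)\le T_i+4\log T_i+C(i+1).\tag{2.17}$$

*Case 1: $S\ge A_k$.* All function nodes are at distance at least $e^{-A_k}$ from $z$. Let $j_0$ be the least index with $3r_{j_0}\le e^{-A_k}$. A given derivative node $y$ satisfies $r_j/4\le|y-z|\le3r_j$ for at most four values of $j$. Hence there is a $j\in[j_0,j_0+4i]$ for which no derivative node does.

For this $j$, by (2.15), every function node lies outside the ball of radius $2r_j$ about $c_j$. Every derivative node lies either outside that ball or inside the ball of radius $r_j$. Thus $\ell^{(1)}$ is invisible, and $f(z)=1$. Since $j\log2\le A_k+C(i+1)$ and $T_i=(1+q)A_k$, estimate (2.16) gives (2.17).

*Case 2: $S<A_k$.* Here $k\ge1$. Let $j$ be the least index with $3r_j\le e^{-S}$, so that $r_j\ge e^{-S}/6$. All derivative nodes, and all function nodes $x_l$ with $l\le k-d$, lie outside the support of $\psi_{j,c_j}$. The remaining function nodes lie on $\Pi_k$. Thus $\ell^{(2)}$ is invisible.

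Put $\Delta=\operatorname{dist}(z,\Pi_k)\ge e^{-A_k}$. By (2.15), the vector that was normalized to give $\ell^{(2)}$ has length at most $2+\Delta/r_j$. Therefore

$$|f(z)|\ge\frac{\Delta}{2r_j+\Delta}\ge\frac13e^{S-A_k}.$$

Consequently $r_j^{1+q}|f(z)|\ge c\,e^{-A_k-qS}=c\,e^{-T_i}$, and (2.16) again gives (2.17).

We now compare $T_i$ with $E_i$. Define $K_0=1$ and

$$K_{i+1}=K_i+\frac{4\log(K_iE_i)+C(i+1)}{E_i},\tag{2.18}$$

with $C$ as in (2.17). Suppose that after $i$ evaluations $A_l\le K_ia_l$ for all $l\le k$, and $B\le K_ib$. Then $T_i\le K_iE_i$, so the right side of (2.17) is at most $K_{i+1}E_i$. Together with (P1), this proves the same inequalities after $i+1$ evaluations. It also gives

$$-\log|\xi_i-z|\le K_{i+1}E_i.$$

By (2.18), $K_{i+1}\le K_i+4\log K_i+C'(i+1)$. Induction yields $K_i\le C''(i+1)^2$, which proves (2.14). If the number of consecutive letters $\mathsf J$ is bounded, then (2.2) holds. The increments in (2.18) are then $O((i+1)\theta^{-i})$, so $(K_i)$ is bounded. ∎

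We restate these results in terms of order. Suppose that, after finitely many initial evaluations, a method repeats a cycle $W$ of $N$ letters. Its *order* on $\mathcal C_q$ is the supremum of the numbers $p$ with the following property. For each $F\in\mathcal C_q$ and each start in some neighbourhood of $\alpha^*$, with positive probability,

$$\liminf_{n\to\infty}\big(\log^+(1/\|\xi_{nN}-\alpha^*\|)\big)^{1/n}\ge p.$$

The *efficiency index* of an arbitrary method is defined in the same way. One replaces $\xi_{nN}$ by $\xi_i$, and $n$ by the cost of the first $i$ evaluations.

**Corollary 2.4** *Let $d=\dim\mathcal B$. Let $W$ contain $\mathsf F$, and also $\mathsf J$ if $d=\infty$. The maximal order on $\mathcal C_q$ of a method with cycle $W$ is*

$$\lambda(W)=\lim_{n\to\infty}E_{nN}^{1/n}.$$

*It is attained by method (2.3), for all $q$ simultaneously.*

**Proof** By monotonicity and homogeneity, $E_{(n+n')N}\le E_{nN}E_{n'N}$, so the limit exists. Theorem 2.1 shows that it is attained.

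For the converse, apply Theorem 2.2. If $d=\infty$, apply it with dimension parameter $N$ and use (P3). Initial evaluations do not matter, by (P4). By Fubini's theorem, there is one $F$ for which (2.14) holds, for almost every seed, from every start in the countable set $\iota(\mathbb Q^d)$ (or $\iota(\mathbb Q^N)$). These starts accumulate at $\alpha^*$. ∎

**Remark 2.5**

(a) The same argument turns an upper bound on $E_i$ that is valid for all words into a bound on the efficiency index of all methods. If every evaluation costs at least $1$, the factor $(i+1)^2$ has no effect.

(b) Theorem 2.1 uses only the center condition (1.3), while the operators of Theorem 2.2 satisfy (1.4). Thus the full Hölder condition permits no higher order than the center condition. For $q=1$, a continuous second derivative does not help either.

(c) We count evaluations of whole vectors and whole derivatives. We do not count arithmetic, such as the solution of the convex feasibility problems (2.4). Evaluations of single components, and moduli that are not powers, are not treated.

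## 3 Special cases and examples

**Corollary 3.1** *In $\mathbb R^d$, let a function value cost $1$ and a derivative cost at least $d$. The optimal efficiency index on $\mathcal C_q$ is the positive root $\lambda_d$ of $\lambda^{d+1}=\lambda^d+q$. It is attained without derivatives. In an infinite-dimensional space, no method that uses only function values has order greater than $1$ on $\mathcal C_q$.*

**Proof** Let $\bar a_n=1$ for $n\le0$, and $\bar a_{n+1}=\bar a_n+q\bar a_{n-d}$. Then $\lambda_d^n\le\bar a_n\le\lambda_d^{n+d}$ for $n\ge0$. For the word $\mathsf{FFF}\dots$ we have $E_i=\bar a_{i+1}$, so Theorem 2.1 gives the index $\lambda_d$.

For any word, let $n$ be the number of letters $\mathsf F$ so far plus $d$ times the number of letters $\mathsf J$. We show by induction that

$$a_{k-s}\le\bar a_{n-s}\quad(s\ge0),\qquad b\le\bar a_{n-d+1},\qquad E_i\le\bar a_{n+1}.$$

A letter $\mathsf F$ gives $a_{k+1}\le\bar a_{n+1}$ and

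$$E_{i+1}\le\bar a_{n+1}+q\bar a_{n+1-d}=\bar a_{n+2}.$$

A letter $\mathsf J$ gives $b\le\bar a_{n+1}$ and

$$E_{i+1}\le(1+q)\bar a_n\le\bar a_{n+d+1}.$$

Thus the inequalities persist, and Remark 2.5(a) applies. In infinite dimension Theorem 2.2 applies for every $d$, and $\lambda_d\to1$. ∎

**Corollary 3.2** *In any dimension, a cycle with $m$ function values has order at most $(1+q)^m$ on $\mathcal C_q$, whatever the number of derivatives in it. If $\dim\mathcal B\ge m$, the maximal order with one derivative and $m$ function values per cycle is the larger root of*

$$\lambda^2-\big(1+(m+1)q\big)\lambda+q(1+q)=0.$$

*For $m\ge2$ this root exceeds $1+mq$.*

**Proof** The first statement follows from $a_{k+1}\le(1+q)a_k$.

For the second, (P3) lets us take $d=\infty$. Let $(a,b)$ be the value of $(a_k,b)$ just before the letter $\mathsf J$. The cycle $\mathsf{JF}^m$ sends it to

$$b'=a+qb,\qquad a'=(1+q)a+(m-1)qb'.$$

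The matrix of this map is

$$Q_m=\begin{pmatrix}1+mq&(m-1)q^2\\1&q\end{pmatrix},$$

which has the stated characteristic polynomial. For $m\ge2$ all its entries are positive, so its spectral radius exceeds $1+mq$. ∎

For $q=1$ and $m=2$, the root is $2+\sqrt2$, and method (2.3) with $d=\infty$ is (1.5). We show that no other word, periodic or not, is more efficient.

**Corollary 3.3** *Let $q=1$ and $2\le\dim\mathcal B\le\infty$, and let every evaluation of $F$ or $F'$ cost $1$. The optimal efficiency index on $\mathcal C_1$ is*

$$\mu=(2+\sqrt2)^{1/3}=1.505\ldots,$$

*and (1.5) attains it.*

**Proof** Attainment follows from Theorem 2.1 and Corollary 3.2. For the converse, it suffices to prove $E_i\le C\mu^i$ for every word when $d=2$. By (P4), we may assume that the word begins with $\mathsf J$.

Cut the word into blocks $\mathsf J^r\mathsf F^m$. At the start of a block, let $a=a_k$, let $e$ be the current $E_i$, and put $V=\sqrt2\,a+e$. We maintain the inequalities $\frac43\le e/a\le2$. They hold initially, since $(a,e)=(1,2)$.

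Each letter $\mathsf J$ after the first in a block has the effect of replacing $e$ by $2a$. This multiplies $V$ by at most $(\sqrt2+2)/(\sqrt2+\frac43)<\mu$. It remains to consider a block $\mathsf{JF}^m$ with $m\ge1$.

By (2.1), this block replaces $(a,e)$ by $(p_m,p_{m+1})$, where

$$p_1=2a,\quad p_2=2a+e,\quad p_3=2a+2e,\quad p_l=p_{l-1}+p_{l-3}\quad(l\ge4).$$

The bound $p_{m+1}/p_m\le2$ follows from (P1). The bound $p_{m+1}/p_m\ge\frac43$ is clear for $m=1,2$. For $m\ge3$ it follows from $p_m\le3p_{m-2}$. The last inequality holds because $p_3\le3p_1$, $p_4=2p_2$, and $p_m=p_{m-2}+p_{m-3}+p_{m-4}$ for $m\ge5$.

Put $V_m=\sqrt2\,p_m+p_{m+1}$. Then

$$V_1\le\frac{2\sqrt2+10/3}{\sqrt2+4/3}\,V<2.25\,V<\mu^2V,$$

$$V_2=\mu^3V,\qquad V_3=(2+2\sqrt2)V<\mu^4V.$$

For $m\ge4$ we have $V_m=V_{m-1}+V_{m-3}$, and $\mu^2+1<\mu^3$. Hence $V_m\le\mu^{m+1}V$ for all $m$. Thus every block, and every initial part of a block that ends with $\mathsf F$, multiplies $V$ by at most $\mu$ per letter. During the letters $\mathsf J$ of a block, $E_i\le2a\le2V$. This proves $E_i\le C\mu^i$. ∎

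For comparison, Newton's method has index $2^{1/2}=1.414\ldots$, and the best frozen derivative method has index $3^{1/3}=1.442\ldots$.

**Example 3.4** We return to method (1.2). Put $t=\|\alpha_n-\alpha^*\|$. By (2.7), $\|\beta_n-\alpha^*\|\le Ct^{1+q}$. If $\|\gamma_n-\alpha^*\|\le Ct^p$ with $p\ge1+q$, then (2.6) and (2.7) give

$$\|\alpha_{n+1}-\alpha^*\|\le Ct^{\,p+q(1+q)}.\tag{3.1}$$

Two choices of $\varphi$ are considered in [1, Remark 2.2(g)].

(a) Let $\varphi(\alpha,\beta)=\alpha-2(F'(\alpha)+F'(\beta))^{-1}F(\alpha)$. For smooth systems, (1.2) then has order five. Under (1.3), estimate (2.7) gives $p=1+q$, so (3.1) gives the order $(1+q)^2$. The method uses two function values per step. By Corollary 3.2, its order on $\mathcal C_q$ is exactly $(1+q)^2$, and no method with two function values per step does better.

(b) Let $\varphi(\alpha,\beta)=\beta-HF(\beta)$, where $H=F'(\alpha)^{-1}[2I-F'(\beta)F'(\alpha)^{-1}]$. For smooth systems, (1.2) then has order six. We have

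$$F'(\beta)^{-1}-H=\big(I-F'(\alpha)^{-1}F'(\beta)\big)^2F'(\beta)^{-1}.$$

Hence $\|H-H_*\|\le C(t^{2q}+t^{q(1+q)})\le Ct^{q(1+q)}$. By (2.7), $p=(1+q)^2$, so (3.1) gives the order $(1+q)(1+2q)$.

The evaluations can be made in the cyclic order $\mathsf{JJFFF}$. By (2.1), this cycle multiplies $a_k$ by $(1+q)(1+2q)$, in every dimension. The order on $\mathcal C_q$ is therefore exactly $(1+q)(1+2q)$.

The same evaluations can be used better. Up to rotation, the only other cycle with three function values and two derivatives is $\mathsf{JFJFF}$. For $q=1$ and $\dim\mathcal B\ge2$, its matrix $Q_2Q_1$ has trace $8$ and determinant $4$. The maximal order on $\mathcal C_1$ with these five evaluations per step is therefore $4+2\sqrt3=7.46\ldots$.
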